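# The Tame Heat Trace and the Degree of a Probability Space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Much of the geometry of a compact Riemannian manifold can be read from its heat kernel at short times. The first instance is Weyl's law: the heat trace grows like $(4\pi t)^{-d/2}$ times the volume, where $d$ is the dimension.

Smale and Zhou [19] constructed a heat kernel without calculus. They start from a Mercer kernel and a probability measure, normalize the kernel, and take the real powers of its integral operator. The resulting *tame heat kernel* makes sense on singular spaces and on spaces of functions. They described its behavior as $t\to\infty$.

We keep the kernel fixed and look at the other end: what takes the place of the volume in Weyl's law for the tame heat kernel? For a Gaussian kernel the answer is an integer. On a $d$-dimensional submanifold, the trace multiplied by $(t\log\frac1t)^d$ converges to the degree of the smallest algebraic set containing the manifold, provided that set has dimension $d$. Otherwise it tends to infinity. So the trace decides whether the manifold is algebraic, whatever the bandwidth and the density. Theorem 1 proves this with no smoothness assumption, for measures on a Hilbert space, under a sharp condition on Hausdorff dimension. Theorem 3 determines exactly how many sample points the graph Laplacian needs to exhibit the same limit.

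## 2 Heat Trace and Degree

Let $\rho$ be a Borel probability measure on a separable real Hilbert space, with bounded support $X$. Fix $\sigma>0$. As in [19], put

$$K(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad p(x)=\int K(x,y)\,d\rho(y),\qquad \widetilde K(x,y)=\frac{K(x,y)}{\sqrt{p(x)p(y)}}.$$

Let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the integral operator $L_{\widetilde K}$ on $L^2_\rho$, with orthonormal eigenfunctions $\varphi^{(j)}$. The tame heat kernel is $\widetilde K^t(x,y)=\sum_j\lambda_j^t\varphi^{(j)}(x)\varphi^{(j)}(y)$.

**Definition 1.** *For $0<t<1$ write $\tau=\tau(t)=t\log(1/t)$. The tame heat trace is*

$$Z(t)=\int\widetilde K^t(x,x)\,d\rho(x)=\sum_j\lambda_j^t\in[1,\infty].$$

**Definition 2.** *Let $d\ge1$ be an integer. We call $\rho$ $d$-diffuse if it vanishes on every Borel set of Hausdorff dimension at most $d-1$.*

Every measure with a density on a $d$-dimensional submanifold is $d$-diffuse, and so are many fractal measures.

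Suppose that $X\subset\mathbb R^n$. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$, let $h(k)=\dim\mathcal P_k|_X$, and let $V\subset\mathbb C^n$ be the Zariski closure of $X$. Then $h$ is the Hilbert function of $V$, so $h(k)\sim\deg V\cdot k^{\dim V}/(\dim V)!$. See [7].

Each irreducible component of $V$ has positive $\rho$-measure, since otherwise $X$ would lie in the union of the others. The real points of an algebraic set of complex dimension $s$ have Hausdorff dimension at most $s$. Hence, if $\rho$ is $d$-diffuse, every component has dimension at least $d$.

**Definition 3.** *Let $\rho$ be $d$-diffuse. If $X$ has finite dimensional span, set*

$$\deg_d\rho=\lim_{k\to\infty}\frac{d!\,h(k)}{k^d}=\begin{cases}\deg V&\text{if }\dim V=d,\\ \infty&\text{if }\dim V>d.\end{cases}$$

*If $X$ has infinite dimensional span, set $\deg_d\rho=\infty$.*

**Theorem 1.** *For every $d$-diffuse $\rho$ with bounded support and every $\sigma>0$,*

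$$\lim_{t\to0}\big(t\log(1/t)\big)^d\,Z(t)=\deg_d\rho\ \in\{1,2,3,\dots,\infty\}.\tag{2.1}$$

In particular, if $\tau^dZ(t)$ is bounded along a single sequence $t\to0$, then $X$ lies in a $d$-dimensional algebraic subset of a finite dimensional space.

**Example 1.** *For $d=1$ the limit is $1$ for the Cantor measure, $2$ for an arc of an ellipse, and $\infty$ for an arc of a helix. For $d=2$ it is $2$ for a sphere, $4$ for a torus of revolution, and $6$ for the surface of a cube.*

**Example 2.** *Let $f$ be a real function in $L^2(\mathbb T^d)$, thought of as an image, whose Fourier support $S$ generates $\mathbb Z^d$. Let $\rho$ be the law of $f(\cdot-\theta)$, where the shift $\theta$ has a density. The shift is a Lipschitz function of the shifted image, so $\rho$ is $d$-diffuse. If $S$ is infinite, the limit is infinite. If $S$ is finite, $h(k)$ counts the sums of at most $k$ elements of $S$, and by [9] the limit is $d!\operatorname{vol}(\operatorname{conv}S)$.*

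**Remark 1.** *In the abstract setting of [19], let $K$ be a Mercer kernel with $K(x,x)=1$ and $\inf K>0$, all of whose positive pointwise powers are positive semidefinite. By Schoenberg's theorem [18], $K$ is a Gaussian kernel on a bounded subset of a Hilbert space. The Hilbert distance is bi-Lipschitz equivalent to the kernel metric $d_K$. So Theorem 1 applies to all these kernels, with dimension measured by $d_K$.*

In Euclidean space we obtain the individual eigenvalues.

**Theorem 2.** *If $\rho$ is $d$-diffuse with compact support in $\mathbb R^n$, then*

$$\lim_{j\to\infty}\frac{\log(1/\lambda_j)}{j^{1/d}\log j}=\frac1d\left(\frac{d!}{\deg_d\rho}\right)^{1/d}.\tag{2.2}$$

For an interval (2.2) goes back to Widom [20]; see [11] for the related entropy estimates on a cube. Laws of the same form hold for Toeplitz operators on Fock space whose symbols live on bounded domains [13, 6]. In all these results the degree is one. Upper bounds through approximation appear in [3], and Altschuler and Parrilo [1] use the Hilbert function to bound the rank of kernel approximations on varieties. Our upper bound is their argument. The Hilbert function also governs kernel matrices as $\sigma\to\infty$ [2] and exact ranks of moment matrices [15].

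The new content is the lower bound. For finite degree we derive it from a theorem of Sadullaev [17]. For infinite degree we know of no earlier general result, even for analytic curves. The known characterizations of algebraic manifolds by polynomial inequalities [17, 5, 4] show that on a transcendental manifold some polynomials are unusually small. We need an estimate in the opposite direction: an unusually large space of polynomials, none of which is too small.

## 3 Kernels and Moment Matrices

Rescaling $X$ and $\sigma$ together changes nothing, so we assume $|x|\le\frac12$ on $X$. Letters $C,c$ denote positive constants, which may change from line to line and depend only on objects already fixed.

For a probability measure $\mu$ on the ball of radius $\frac12$, let $\lambda_j(\mu)$ be the eigenvalues obtained with $\mu$ in place of $\rho$. Let $\kappa_j(\mu)$ be the eigenvalues of the kernel $e^{\langle x,y\rangle/\sigma^2}$ on $L^2_\mu$. We have $\widetilde K(x,y)=w(x)w(y)e^{\langle x,y\rangle/\sigma^2}$, with $w$ bounded above and below in terms of $\sigma$ alone. By the min-max principle,

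$$c\,\kappa_j(\mu)\le\lambda_j(\mu)\le C\kappa_j(\mu).\tag{3.1}$$

The same comparison holds for the eigenvalues of $L_K$.

Until Section 7 we assume $X\subset\mathbb R^n$. Put $v_k(x)=(x^\alpha)_{|\alpha|\le k}$, so that $|v_k(x)|^2\le2$ on $X$. Let $g_{k,j}(\mu)$ be the $j$th largest eigenvalue of the moment matrix $G_k(\mu)=\int v_kv_k^T\,d\mu$.

**Lemma 1.** *There is $C$ such that for all probability measures $\mu$ on $X$ and all $k\ge1$,*

$$\lambda_{h(k)+1}(\mu)\le C^kk^{-k},\qquad \lambda_j(\mu)\ge C^{-k}k^{-k}g_{k,j}(\mu).$$

*Proof.* Expand $e^{\langle x,y\rangle/\sigma^2}=\sum_\alpha x^\alpha y^\alpha/(\sigma^{2|\alpha|}\alpha!)$. The terms with $|\alpha|\le k$ form a kernel of rank $h(k)$ on $X$. The remainder is uniformly at most $\sum_{i>k}\sigma^{-2i}/i!\le C^kk^{-k}$. With (3.1) this gives the first bound.

Since $\alpha!\le k^k$ for $|\alpha|\le k$, the kernel $e^{\langle x,y\rangle/\sigma^2}-C^{-k}k^{-k}\langle v_k(x),v_k(y)\rangle$ is positive semidefinite. The kernel $\langle v_k(x),v_k(y)\rangle$ has the same nonzero eigenvalues as $G_k(\mu)$. This gives the second bound. □

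A loss of $e^{-Ck}$ is negligible beside $k^{-k}$. Our theorems therefore rest on the following statement, which does not involve the kernel.

**Proposition 1.** *Let $\rho$ be $d$-diffuse and let $D$ be a real number with $0<D<\deg_d\rho$. There are $A,\varepsilon>0$ such that for all large $k$ and every linear subspace $E$ with $\dim E\le Dk^d/d!$,*

$$\rho\big\{x:\operatorname{dist}(v_k(x),E)\ge e^{-Ak}\big\}\ge\varepsilon.\tag{3.2}$$

We prove it in the next two sections. Write $\|P\|$ for the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative. If the coefficient vector of $P\in\mathcal P_k$ is orthogonal to $E$, then

$$|P(x)|\le\|P\|\operatorname{dist}(v_k(x),E).\tag{3.3}$$

Let $\operatorname{vol}_k(y_1,\dots,y_N)$ be the volume of the parallelepiped spanned by $v_k(y_1),\dots,v_k(y_N)$. If for each $a$ the nonzero polynomial $P_a\in\mathcal P_k$ vanishes at $y_1,\dots,y_{a-1}$, then (3.3) gives

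$$\operatorname{vol}_k(y_1,\dots,y_N)\ge\prod_{a=1}^N\frac{|P_a(y_a)|}{\|P_a\|}.\tag{3.4}$$

## 4 Algebraic Supports

In this section $D_0=\deg_d\rho$ is finite, so all components of $V$ have dimension $d$. We use Sadullaev's theorem [17]: if $W\subset\mathbb C^n$ is an irreducible algebraic set and the compact set $S\subset W$ is not pluripolar in $W$, then for each $R$ there is $C$ such that every polynomial $P$ satisfies

$$|P(z)|\le C^{\deg P}\max_S|P|,\qquad z\in W,\ |z|\le R.\tag{4.1}$$

Standard facts on pluripolar sets can be found in [10].

**Lemma 2.** *Let $W$ be a component of $V$. A compact set $S\subset W\cap X$ with $\rho(S)>0$ is not pluripolar in $W$.*

*Proof.* The singular set of $V$ is $\rho$-null. So we may assume that $S$ lies in a small nonsingular chart given by $d$ of the coordinates. Its image $S'$ is a subset of $\mathbb R^d$ of Hausdorff dimension greater than $d-1$. If $S'$ were pluripolar, Josefson's theorem would give a plurisubharmonic $\phi\not\equiv-\infty$ on $\mathbb C^d$ with $\phi=-\infty$ on $S'$.

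By the Marstrand–Mattila slicing theorem [12, Chapter 10], there is a family of parallel lines, of positive $(d-1)$-dimensional measure, each meeting $S'$ in a set of positive dimension. (For $d=1$ take the line $\mathbb R$.) Polar subsets of $\mathbb C$ have dimension zero, so $\phi=-\infty$ on each of these lines. Their union has positive Lebesgue measure in $\mathbb R^d$, and such a set is not pluripolar. This is a contradiction. □

*Proof of Proposition 1 for finite degree.* A generic real linear map $u:\mathbb C^n\to\mathbb C^d$ has a fiber meeting $V$ transversally in $D_0$ nonsingular points. Choose a real linear function $y$ separating these points. Over a small closed polydisc $B$, the map $u|_V$ then has $D_0$ holomorphic sections on which $y$ takes distinct values. For $k\ge D_0$ let $\mathcal W_k\subset\mathcal P_k$ consist of the polynomials

$$P=\sum_{i=0}^{D_0-1}Q_i(u)\,y^i,\qquad Q_i\text{ real},\quad\deg Q_i\le k-D_0.$$

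Inverting the Vandermonde matrix of the values of $y$ bounds $\max_B|Q_i|$ by a constant times the maximum of $|P|$ on the sections. Hence $\dim\mathcal W_k=D_0\binom{k-D_0+d}{d}$. Cauchy's estimates then give, for a fixed $R$,

$$\|P\|\le C^k\max\{|P(z)|:z\in V,\ |z|\le R\},\qquad P\in\mathcal W_k.\tag{4.2}$$

We claim that there are $A,\varepsilon>0$ with $\rho\{|P|\ge e^{-Ak}\}\ge\varepsilon$ for all $k\geq D_0$ and all $P\in\mathcal W_k$ of norm one. Let $\eta>0$ be the least measure of a component of $V$. If the claim fails, then for $i=1,2,\dots$ there is $P_i\in\mathcal W_{k_i}$ of norm one with $\rho\{|P_i|\ge e^{-ik_i}\}<2^{-i}\eta$. The compact set

$$S=\{x\in X:|P_i(x)|\le e^{-ik_i}\text{ for all }i\}$$

has measure greater than $1-\eta$, so it meets every component in positive measure. Lemma 2, (4.1) and (4.2) give $1\le C^{k_i}e^{-ik_i}$, which is false for large $i$. This proves the claim.

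For large $k$ we have $\dim\mathcal W_k>Dk^d/d!$. So some $P\in\mathcal W_k$ of norm one has its coefficient vector orthogonal to $E$, and (3.2) follows from (3.3). □

## 5 Transcendental Supports

Now let $\deg_d\rho=\infty$. We have no quantitative information on how far $X$ is from being algebraic. We shall use the hypothesis at one fixed degree $r$ only, and reach high degrees by taking products of random polynomials.

Write $I_s(\mu)=\iint|x-y|^{-s}d\mu(x)d\mu(y)$. The first two lemmas are standard, and the first also holds in Hilbert space.

**Lemma 3.** *If $\rho$ is $d$-diffuse, there are increasing Borel sets $X_i$ with $\rho(X_i)\to1$ and exponents $s_i>d-1$ with $I_{s_i}(\rho|_{X_i})<\infty$.*

*Proof.* Let $X_i$ be the set of $x\in X$ with $\rho(B(x,\delta))\le i\delta^{d-1+1/i}$ for all $0<\delta\le1$. Then $s_i=d-1+1/(2i)$ gives finite energy. Let $s>d-1$. Every point of $X\setminus\bigcup X_i$ is the center of arbitrarily small balls with $\rho(B(x,\delta))\ge\delta^s$. By the $5r$-covering lemma this set has finite $s$-dimensional Hausdorff measure. So its dimension is at most $d-1$, and it is $\rho$-null. □

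Put $d'=d-1$. We regard $\mathbb R^0$ as a point of Lebesgue measure one.

**Lemma 4.** *If $F\subset[-1,1]^{d'}$ is measurable, $l\ge1$, and $Q$ is a polynomial on $\mathbb R^{d'}$ with $\deg Q\le l$ and $\|Q\|=1$, then $\int_F\log|Q|\,du\ge-Cl$.*

*Proof.* Since $|Q|\le1$ on the cube, we may take $F$ to be the cube. For $\zeta\in\mathbb C$ the mean of $\log|u-\zeta|$ over $[-1,1]$ is at least $\log(1+|\zeta|)-C$. By factorization, in one variable the mean of $\log|Q|$ is at least $\log|a|-Cl$ for each coefficient $a$ of $Q$, whatever the norm of $Q$. Integrating one variable at a time extends this to $d'$ variables. Finally, some coefficient has modulus at least $(l+1)^{-d'}$. □

Fix $r\ge1$ and put $M=h(r)$. The spans of $v_r(\operatorname{supp}\rho|_{X_i})$ increase to the span of $v_r(X)$, which has dimension $M$. So for one of the sets in Lemma 3, call it $X'$, the support of $\rho|_{X'}$ contains $M$ points whose images under $v_r$ are linearly independent.

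Take small closed balls $U_1,\dots,U_M$ centered at these points. For every $\mathbf z=(z_1,\dots,z_M)\in U_1\times\dots\times U_M$, the basis dual to $v_r(z_1),\dots,v_r(z_M)$ gives polynomials $\ell_i^{\mathbf z}\in\mathcal P_r$ depending continuously on $\mathbf z$. If the balls are small enough,

$$\ell_i^{\mathbf z}(z_j)=\delta_{ij},\qquad\|\ell_i^{\mathbf z}\|\le C,\qquad\ell_i^{\mathbf z}\ge\tfrac12\ \text{ on }U_i.\tag{5.1}$$

Let $\rho_i$ be the normalized restriction of $\rho$ to $X'\cap U_i$. There is $s>d'$ with $I_s(\rho_i)<\infty$ for all $i$.

The next lemma finds a polynomial map whose fibers cut all $M$ pieces at once. It combines Mattila's sliced measures [12] with the second moment method for level sets of Gaussian fields, as in [8].

**Lemma 5.** *There are a polynomial map $q:\mathbb R^n\to\mathbb R^{d'}$ of degree at most $2r+1$, a set $F\subset[-1,1]^{d'}$ of positive measure, and measurable families of probability measures $\mu_{i,u}$ on $X\cap U_i\cap q^{-1}(u)$, for $1\le i\le M$ and $u\in F$, such that*

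$$\frac1{|F|}\int_F\mu_{i,u}\,du\le C_1\rho,\qquad\iint\log\frac1{|x-y|}\,d\mu_{i,u}(x)\,d\mu_{i,u}(y)\le C.\tag{5.2}$$

*Proof.* If $d'=0$, take $\mu_{i,u}=\rho_i$. Otherwise let the coefficients of $q$ be independent standard normal variables. Let $\delta$ run through $1,\frac12,\frac13,\dots$, let $\omega_\delta$ be the volume of a ball of radius $\delta$ in $\mathbb R^{d'}$, and put

$$\nu_{i,u,\delta}=\omega_\delta^{-1}\,\rho_i|_{\{|q-u|\le\delta\}}.$$

For fixed $q$, apply the differentiation theorem to the measures $q_*(\phi\rho_i)$, with $\phi$ in a countable dense subset of $C(X)$ containing $1$. It shows that $\nu_{i,u,\delta}$ has a weak limit $\nu_{i,u}$ for almost every $u$. The limit is measurable in $u$ and supported in $X\cap U_i\cap q^{-1}(u)$. By Fatou's lemma, $\int\nu_{i,u}\,du\le\rho_i$.

First we bound the energies. The components of $q(x)-q(y)$ are independent normal variables of variance at least $|x-y|^2$. Therefore

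$$\mathbb E\int I_{s-d'}(\nu_{i,u,\delta})\,du\le\iint\frac{\mathbb P\{|q(x)-q(y)|\le2\delta\}}{\omega_\delta\,|x-y|^{s-d'}}\,d\rho_i(x)d\rho_i(y)\le CI_s(\rho_i).$$

By Fatou's lemma and the lower semicontinuity of energy, for almost every $q$ we have $I_{s-d'}(\nu_{i,u})<\infty$ for almost every $u$.

Next we show that the $M$ limits can be nonzero together. Fix $|u|\le1$ and let $Y_\delta=\prod_i\nu_{i,u,\delta}(X)$. The Gaussian vector $(q(z_i))_{i\le M}$ has covariance bounded above and below, uniformly for $\mathbf z\in\prod U_i$. Hence $\mathbb EY_\delta\ge c$.

For the second moment take $\mathbf z,\mathbf y\in\prod U_i$ with $y_i\ne z_i$. Apply (3.4) to $z_1,\dots,z_M,y_1,\dots,y_M$, using $\ell_i^{\mathbf z}$ for $z_i$, and for $y_i$ the polynomial

$$\ell_i^{\mathbf z}(x)\,\ell_i^{\mathbf y}(x)\,\frac{\langle x-z_i,\,y_i-z_i\rangle}{|y_i-z_i|}.$$

By (5.1) this gives $\operatorname{vol}_{2r+1}(\mathbf z,\mathbf y)\ge c\prod_i|y_i-z_i|$. The square of this volume is the covariance determinant of each component of $q$ at the $2M$ points. So the joint density of $(q(z_i),q(y_i))_{i\le M}$ is at most $C\prod_i|y_i-z_i|^{-d'}$, and

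$$\mathbb EY_\delta^2\le C\prod_iI_{d'}(\rho_i)<\infty.$$

The Paley–Zygmund inequality gives $\mathbb P\{Y_\delta\ge c/2\}\ge c'>0$ for all $\delta$. Hence $\mathbb P\{\limsup_\delta Y_\delta>0\}\ge c'$ for every $|u|\le1$.

By Fubini's theorem we can now fix $q$ so that, for a set of $u$ of positive measure in the unit ball, all $\nu_{i,u}$ are nonzero and have finite $(s-d')$-energy. On a subset $F$ of positive measure their masses are bounded below and their energies are bounded above. Normalizing them gives (5.2). □

*Proof of Proposition 1 for infinite degree.* Since $h(r)/r^d\to\infty$, we can choose $r$ above so that $M>2D(3r+2)^d$. Put

$$l=\Big\lfloor\frac k{3r+2}\Big\rfloor,\qquad N=Ml\binom{l+d'}{d'}.$$

For large $k$ we have $N\ge2Dk^d/d!$.

First, we construct $N$ random points. Draw $u_b$, for $1\le b\le\binom{l+d'}{d'}$, independently and uniformly from $F$. Given these, draw independent points $z_{b,j,i}$ from $\mu_{i,u_b}$, for $1\le j\le l$ and $1\le i\le M$. By (5.2) the law of each point is at most $C_1\rho$. Order the points lexicographically by $(b,j,i)$, and write $\ell_{b,j,i}$ for the polynomials (5.1) of the tuple $(z_{b,j,i})_{i\le M}$.

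Second, we construct a triangular system for them. By counting dimensions, there is a polynomial $Q_b$ on $\mathbb R^{d'}$ of degree at most $l$ and norm one that vanishes at $u_1,\dots,u_{b-1}$. We choose it as a measurable function of these points. Take further independent vectors $\theta_{b,j,i}$, uniform in $[-1,1]^n$, and set

$$R_{b,j}(x)=\sum_{i=1}^M\ell_{b,j,i}(x)\,\langle\theta_{b,j,i},\,x-z_{b,j,i}\rangle.$$

This polynomial has degree at most $r+1$ and bounded norm, and it vanishes at all $M$ points $z_{b,j,i}$. Define

$$P_{b,j,i}=(Q_b\circ q)\cdot\ell_{b,j,i}\cdot\prod_{j'<j}R_{b,j'}.$$

Its degree is at most $l(3r+2)\le k$ and its norm is at most $C^l$. It vanishes at every earlier point $z_{b',j',i'}$: the first factor does so if $b'<b$, the third if $b'=b$ and $j'<j$, and the second in the remaining case.

Third, we estimate the diagonal values. Lemma 4 gives $\mathbb E\log|Q_b(u_b)|\ge-Cl$. If $\theta$ is uniform in $[-1,1]$, then $\mathbb E\log|a\theta+a'|\ge\log|a|-1$ for all real $a,a'$. For $j'<j$, (5.1) shows that some coordinate of $\theta_{b,j',i}$ enters $R_{b,j'}(z_{b,j,i})$ with a coefficient of modulus at least $|z_{b,j,i}-z_{b,j',i}|/(2\sqrt n)$. Conditioning on everything else and then using (5.2), we get

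$$\mathbb E\log|R_{b,j'}(z_{b,j,i})|\ge\mathbb E\log|z_{b,j,i}-z_{b,j',i}|-C\ge-C.$$

Thus $\mathbb E\log|P_{b,j,i}(z_{b,j,i})|\ge-Cl$. Let $\mathcal V$ be the value of $\operatorname{vol}_k$ at our $N$ points. By (3.4),

$$\mathbb E\log\mathcal V\ge-C_2kN.\tag{5.3}$$

Finally, let $\dim E\le N/2$. Let $S$ be the set in (3.2), and let $N_S$ be the number of our points in $S$, so that $\mathbb EN_S\le C_1N\rho(S)$. Split each of the $N$ vectors $v_k(z_{b,j,i})$ into its components in $E$ and $E^\perp$, and expand their exterior product into $2^N$ terms. A nonzero term has at most $N/2$ factors from $E$. So at least $N/2-N_S$ of its factors have length below $e^{-Ak}$, while all factors have length at most $2$. It follows that

$$\log\mathcal V\le N\log4-Ak\,(N/2-N_S).$$

Taking expectations and comparing with (5.3) gives $\frac12-C_1\rho(S)\le(C_2+\log4)/A$. With $A=4(C_2+\log4)$ we obtain $\rho(S)\ge1/(4C_1)$. □

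## 6 Asymptotics of Eigenvalues

For real $D>0$ put $\Lambda_D(j)=\frac1d(d!\,j/D)^{1/d}\log j$. If $k\sim(d!\,j/D)^{1/d}$, then $k\log k\sim\Lambda_D(j)$.

*Proof of Theorem 2.* Suppose $\deg_d\rho<D'<D$, and take $k=\lfloor(d!\,j/D')^{1/d}\rfloor$. Then $h(k)<j$ for large $j$. By Lemma 1, uniformly over probability measures $\mu$ on $X$,

$$\lambda_j(\mu)\le e^{-\Lambda_D(j)}\qquad(D>\deg_d\rho,\ j\text{ large}).\tag{6.1}$$

Now suppose $D<D'<\deg_d\rho$, and take $k=\lceil(d!\,j/D')^{1/d}\rceil$. Let $E$ be spanned by the first $j-1$ eigenvectors of $G_k(\rho)$. Proposition 1, applied with $D'$, gives

$$(k+1)^ng_{k,j}(\rho)\ge\sum_{i\ge j}g_{k,i}(\rho)=\int\operatorname{dist}(v_k(x),E)^2d\rho\ge\varepsilon e^{-2Ak}.\tag{6.2}$$

By Lemma 1,

$$\lambda_j\ge e^{-\Lambda_D(j)}\qquad(D<\deg_d\rho,\ j\text{ large}).\tag{6.3}$$

Letting $D$ tend to $\deg_d\rho$ proves (2.2). When the degree is infinite, the bound $\lambda_j\le1$ replaces (6.1). □

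*Proof of Theorem 1 in finite dimensions.* For $0<b\le\infty$ we have

$$\lim_{t\to0}\tau^d\sum_{j\le b\tau^{-d}}e^{-t\Lambda_D(j)}=\int_0^be^{-(d!\,u/D)^{1/d}}du,\tag{6.4}$$

and the integral equals $D$ when $b=\infty$. Indeed, with $u=j\tau^d$,

$$t\Lambda_D(j)=(d!\,u/D)^{1/d}\,\frac{\log j}{d\log(1/t)}.$$

The last fraction tends to one locally uniformly in $u>0$, and it is at least $\frac12$ for $u\ge1$ and small $t$. So (6.4) follows by dominated convergence. Finitely many eigenvalues contribute nothing to the limit of $\tau^dZ(t)$, and (6.1), (6.3) and (6.4) give (2.1). □

Each irreducible component carries a share of the trace given by its degree, however small its probability.

**Corollary 1.** *If $\deg_d\rho<\infty$ and $W$ is a component of $V$, then $\tau^d\int_W\widetilde K^t(x,x)\,d\rho\to\deg W$.*

*Proof.* Let $\Pi$ be multiplication by the indicator of $W$. Jensen's inequality, in an eigenbasis of $\Pi L_{\widetilde K}\Pi$ on the range of $\Pi$, gives $\operatorname{tr}\Pi L_{\widetilde K}^t\Pi\le\operatorname{tr}(\Pi L_{\widetilde K}\Pi)^t$. As in (3.1), the eigenvalues of $\Pi L_{\widetilde K}\Pi$ are within constant factors of $\lambda_j(\mu)$, where $\mu$ is the normalized restriction of $\rho$ to $W$. By Theorem 1 the upper limit in question is at most $\deg W$. Intersections of components are null, so the integrals add up to $Z(t)$. The degrees add up to $\deg V$, which forces convergence in each term. □

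We also obtain a converse to the approximation bounds of [1] for the Gaussian kernel.

**Corollary 2.** *Let $X\subset\mathbb R^n$ be the compact support of a $d$-diffuse measure $\rho$. Let $\operatorname{rk}(\epsilon)$ be the least rank of a continuous kernel within $\epsilon$ of $K$ on $X\times X$. Then*

$$\lim_{\epsilon\to0}\operatorname{rk}(\epsilon)\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^d=\frac{\deg_d\rho}{d!}.$$

*Proof.* The truncation in Lemma 1 gives a kernel of rank $h(k)$ within $C^kk^{-k}$ of $K$. This yields the upper bound. Conversely, an approximation of rank $j$ forces $\lambda_{j+1}\le C\epsilon$, and (6.3) yields the lower bound. □

The hypothesis on dimension is sharp.

**Example 3.** *Fix $\gamma>0$. List the dyadic rationals $z_1,z_2,\dots$ of $(0,\frac12)$ by increasing denominator, and give $z_j$ a mass proportional to $j^{-\gamma j}$. The first $k+1$ points are $c/k$-separated, so their Lagrange polynomials have norm at most $C^k$. Lemma 1 then gives $\lambda_{k+1}\ge C^{-k}k^{-(1+\gamma)k}$.*

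*A function $f$ in the unit ball of the reproducing kernel Hilbert space of $K$ satisfies $|f^{(k)}|^2\le(2/\sigma^2)^kk!$. If it vanishes at $z_1,\dots,z_k$, then $|f|^2\le C^kk^{-k}$ on $[0,\frac12]$. The min-max principle gives $\lambda_{k+1}\le C^kk^{-(1+\gamma)k}$. By (6.4), $\tau Z(t)\to1/(1+\gamma)$.*

*The trace is multiplicative under products of measures. The product with the uniform measure on a $(d-1)$-cube vanishes on all sets of dimension less than $d-1$, yet has $\tau^dZ(t)\to1/(1+\gamma)$, which is not an integer.*

**Remark 2.** *There is no general rate of divergence in Theorem 1. Let $\omega(t)\to\infty$ as $t\to0$. For a real entire function $f$, let $Z_f$ be the trace for the image of Lebesgue measure on $[0,1]$ under $x\mapsto(x,f(x))$. Each eigenvalue is continuous in $f$, and so is $Z_f(t)$, by the upper bound in Lemma 1. The sets $\{f:\tau Z_f(t)<\omega(t)/i\text{ for some }t<1/i\}$ are therefore open, and they contain all polynomials. The polynomials are dense and meager. By Baire's theorem some transcendental $f$ has $\liminf\tau Z_f(t)/\omega(t)=0$.*

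## 7 Function Spaces

In infinite dimensions, linear maps of finite rank need not preserve Hausdorff dimension, even generically. They do for sets that are well approximated by finite dimensional subspaces; this idea is due to Hunt, Kaloshin and Ott, see [14]. Finiteness of the trace supplies the approximation we need.

*Proof of Theorem 1 when $X$ has infinite dimensional span.* We must show that $\tau^dZ(t)\to\infty$. Since $Z$ is nonincreasing, we may assume $Z(t)<\infty$ for all $t>0$.

Let $c_1\ge c_2\ge\dots$ be the positive eigenvalues of $\int x\otimes x\,d\rho$, with orthonormal eigenvectors $e_j$. Their closed span contains $X$. The kernel $e^{\langle x,y\rangle/\sigma^2}-\langle x,y\rangle/\sigma^2$ is positive semidefinite, so $c_j\le C\lambda_j$ by (3.1). Hence $c_j$ decays faster than every power of $j$.

Put $|x|_\beta^2=\sum_jj^{2\beta}\langle x,e_j\rangle^2$. For each $\beta>0$ this function is $\rho$-integrable. By Hölder's inequality, $|z|\le|z|_{-1}^{\beta/(\beta+1)}|z|_\beta^{1/(\beta+1)}$ on the closed span of the $e_j$. Thus for $x,y\in X$,

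$$|x-y|_{-1}\ge c\,|x-y|^{1+1/\beta}\qquad\text{when }|x|_\beta,|y|_\beta\le R.\tag{7.1}$$

Let $\xi_j$ be independent standard normal vectors in $\mathbb R^d$, and set $Tx=\sum_jj^{-1}\langle x,e_j\rangle\xi_j$. The map $T$ is almost surely bounded. For $0<s<d$ we have $\mathbb E|Tx-Ty|^{-s}=C|x-y|_{-1}^{-s}$.

For each set $X_i$ of Lemma 3 choose $s\in(d-1,d)$ and $\beta$ with $s(1+1/\beta)\le s_i$. By (7.1), the restriction of $\rho$ to $X_i\cap\{|x|_\beta\le R\}$ almost surely has an image under $T$ of finite $s$-energy. Such an image vanishes on sets of dimension less than $s$. Countably many of these pieces exhaust $\rho$, so we can fix $T$ such that $T_*\rho$ is $d$-diffuse.

Let $\pi$ be the orthogonal projection onto a finite dimensional subspace containing $(\ker T)^\perp$. Since $T=T\pi$ and $T$ is Lipschitz, $\pi_*\rho$ is $d$-diffuse. The kernel $e^{\langle x,y\rangle/\sigma^2}-e^{\langle\pi x,\pi y\rangle/\sigma^2}$ is positive semidefinite, so $\lambda_j\ge c\lambda_j(\pi_*\rho)$. The finite dimensional case gives

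$$\liminf_{t\to0}\tau^dZ(t)\ge\deg_d\pi_*\rho.$$

An irreducible variety of dimension $d$ and degree $D$ has affine span of dimension at most $d+D-1$ [7]. Summing over components, the linear span of $\pi X$ has dimension at most $(d+1)\deg_d\pi_*\rho$. We can make this span as large as we like by enlarging the range of $\pi$. Hence the lower limit is infinite. □

## 8 Recovering the Degree from a Sample

Let $X\subset\mathbb R^n$ again, and let $x_1,x_2,\dots$ be drawn independently from $\rho$. For $\mathbf x=\{x_i\}_{i=1}^m$, let $K_{\mathbf x}$ be the kernel matrix and $D_{\mathbf x}$ the diagonal matrix of its row sums. The normalized graph Laplacian is $\widehat\Delta=I-D_{\mathbf x}^{-1/2}K_{\mathbf x}D_{\mathbf x}^{-1/2}$. With $\rho_{\mathbf x}$ the empirical measure, put

$$\widehat Z_m(t)=\operatorname{tr}(I-\widehat\Delta)^t=\sum_{j\le m}\lambda_j(\rho_{\mathbf x})^t.$$

**Theorem 3.** *Let $\rho$ be $d$-diffuse with compact support in $\mathbb R^n$. Let $t_m\to0$ and $\tau_m=\tau(t_m)$. If $m\tau_m^d\to\infty$, then almost surely*

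$$\tau_m^d\,\widehat Z_m(t_m)\to\deg_d\rho.$$

*If $m\tau_m^d\not\to\infty$, then $\liminf\tau_m^d\widehat Z_m(t_m)<\deg_d\rho$ for every sequence of points in $X$.*

For instance, $t_m=m^{-1/d}$ always works. The eigenvalues that matter at time $t$ have size $e^{-c/t}$. Additive error bounds of order $m^{-1/2}$, such as those in [19], resolve them only when $m$ is exponential in $1/t$. The small size of these eigenvalues also means that the theorem concerns exact data: adding bounded noise with a density makes the support Zariski dense.

**Lemma 6.** *Let $0<D<\deg_d\rho$. There are $c,j_0$ such that almost surely, for all large $m$,*

$$\lambda_j(\rho_{\mathbf x})\ge e^{-\Lambda_D(j)}\qquad\text{for all }j_0\le j\le cm.$$

*Proof.* Choose $D<D'<D''<\deg_d\rho$. Put $k=\lceil(d!\,j/D')^{1/d}\rceil$ and $N=\lfloor D''k^d/d!\rfloor$. For large $j$ we have $j\le(1-\eta)N$ and $N\le Cj$, with a fixed $\eta>0$. By Lemma 1 it suffices to prove $g_{k,j}(\rho_{\mathbf x})\ge e^{-Ck}$. By (6.2) there is $B>0$ with $g_{k,j}(\rho)\ge e^{-Bk}$.

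Suppose first that $m\ge e^{3Bk}$. We use Pinelis' inequality [16] in the form given in [19]: the average of $m$ independent copies of a Hilbert space valued variable of norm at most $2$ is within $8\log(2/\delta)/\sqrt m$ of its mean, with probability at least $1-\delta$. Apply it to $v_kv_k^T$ in the Hilbert–Schmidt norm. Outside an event of probability $2\exp(-m^{1/6}/16)$, the matrices $G_k(\rho_{\mathbf x})$ and $G_k(\rho)$ differ by at most $\frac12m^{-1/3}\le\frac12e^{-Bk}$. Then $g_{k,j}(\rho_{\mathbf x})\ge\frac12e^{-Bk}$.

Suppose next that $m<e^{3Bk}$. Take $A,\varepsilon$ from Proposition 1 for $D''$. Go through the sample in order, and keep $v_k(x_i)$ if its distance from the span of the vectors already kept is at least $e^{-Ak}$. Stop when $N$ vectors have been kept. Until then, each step succeeds with conditional probability at least $\varepsilon$. For $c$ small and $j\le cm$ we have $N\le\varepsilon m/2$. By Chernoff's bound we obtain $N$ vectors, outside an event of probability $e^{-\varepsilon m/8}$.

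Their Gram matrix has determinant at least $e^{-2AkN}$, and all its eigenvalues are at most $2N$. Since $N-j\ge\eta N$, its $j$th eigenvalue is at least $(e^{-2Ak}/2N)^{1/\eta}$. This eigenvalue is at most $m\,g_{k,j}(\rho_{\mathbf x})$, so again $g_{k,j}(\rho_{\mathbf x})\ge e^{-Ck}$.

The exceptional probabilities are summable over $j\le m$ and over $m$. The Borel–Cantelli lemma completes the proof. □

*Proof of Theorem 3.* Suppose $m\tau_m^d\to\infty$. For each fixed $b$ we eventually have $b\tau_m^{-d}\le cm$. Lemma 6 and (6.4), followed by $b\to\infty$, give $\liminf\tau_m^d\widehat Z_m(t_m)\ge D$ almost surely. Let $D$ increase to $\deg_d\rho$ along a sequence. When the degree is finite, the matching upper bound follows from (6.1) and (6.4).

Otherwise there is $b<\infty$ with $m\tau_m^d\le b$ along a subsequence. On it $\tau_m^d\widehat Z_m(t_m)\le b$, which settles the case of infinite degree. For finite degree $D_0$, (6.1) and (6.4) bound the upper limit along the subsequence by $\int_0^be^{-(d!\,u/D_0)^{1/d}}du<D_0$. □
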